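# Attaining the optimal local bandwidth by segmentation: a sharp integrability condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** With the asymptotically optimal local bandwidth, local linear regression has average squared error $A(f)n^{-4/5}$, where $A(f)$ is proportional to $\int|f''|^{2/5}$. This paper asks for which curves a data-driven bandwidth can do as well. The design is equally spaced and the errors are Gaussian with unknown constant variance. We study a modification of the second derivative segmentation method of Aue, Lee and Wang (2012), and prove a finite sample oracle inequality with leading constant arbitrarily close to one. Now let $f$ have bounded variation and be twice differentiable almost everywhere, and let $M$ be its second order maximal function. If $M^{2/5}(\log_+M)^{4/5}$ is integrable, the method attains the constant $A(f)$, and the ratio of the selected to the optimal bandwidth tends to one in measure where $f''\ne0$. This covers jumps, cusps and all bounded convex functions. The factor $(\log M)^{4/5}$ is sharp: for a nondecreasing factor that is not eventually of at least this order, no estimator attains even the rate $n^{-4/5}$ at every curve of the resulting class.

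**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Bandwidth function, local linear regression, maximal function, oracle inequality, spatial adaptation.

## 1. Introduction

The case for local bandwidths rests on a comparison of two constants. The best global bandwidth gives local linear regression an error proportional to $n^{-4/5}(\int f''^2)^{1/5}$, while the best bandwidth function gives $n^{-4/5}\int|f''|^{2/5}$. The gain is largest when $f''$ is very uneven, and the second integral remains finite for many curves for which the first is infinite. These are also the curves whose second derivative is hardest to estimate. The goal of this paper is to determine how far the promised gain can be realized from data.

Existing methods fall into three groups. Plug-in methods estimate $f''$; see Müller and Stadtmüller (1987) and Brockmann, Gasser and Herrmann (1993). Risk estimation methods minimize an empirical criterion locally or over a family of bandwidth functions; see Vieu (1991), Fan and Gijbels (1995) and Fan, Hall, Martin and Patil (1996). To our knowledge, the efficiency theorems in these two groups require at least a continuous second derivative. Gijbels and Mammen (1998) found that high frequency oscillations limit the spatial adaptivity of simple plug-in rules.

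The third group compares estimates across bandwidths; see Lepski, Mammen and Spokoiny (1997), Goldenshluger and Nemirovski (1997), Lepski (2015) and, for a recent alternative, Chatterjee, Goswami and Mukherjee (2024). These methods handle irregular curves, but their guarantees lose a constant or a logarithmic factor. Negative results of Donoho and Johnstone (1994) for wavelets, and of Devroye and Lugosi (2000) for densities, show that spatial oracles cannot be matched uniformly over all functions. They do not say which curves are out of reach.

Aue, Lee and Wang (2012) proposed to cut the domain into segments of nearly constant curvature and to run a global bandwidth selector on each. Their theorem concerns the break points of an exactly piecewise constant $f''$, with a known number of breaks and vanishing noise. It does not address the error of the final estimate.

We show that a modified form of their idea succeeds under the weakest possible integrability condition. For equally spaced designs and Gaussian errors, the results are as follows.

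1. For every regression function, the risk is at most $1+O(\delta)$ times an ideal pointwise bandwidth risk, plus a remainder that involves only local quadratic approximation. The bound holds on the event that the variance estimate has relative error at most $\delta$ (Theorem 3.1).
2. Let $f$ have bounded variation and be twice differentiable almost everywhere. If its second order maximal function $M$ satisfies $\int M^{2/5}(\log_+M)^{4/5}<\infty$, then the optimal local bandwidth and its exact risk constant are recovered. No continuity of $f$ or of its derivatives is needed (Theorem 3.2).
3. Among conditions $\int M^{2/5}\psi(M)<\infty$ with $\psi\ge1$ nondecreasing, none weaker suffices, for any estimator (Theorem 3.3).

One modification is to charge a constant for each break, in place of a multiple of $\log n$. Proposition 3.4 shows that our procedure needs this change.

Several tools are borrowed. Penalized dyadic partitioning and its analysis follow Donoho (1997) and Birgé and Massart (2001), and the approximation argument is related to Cohen, Dahmen, Daubechies and DeVore (2001). The treatment of Mallows' criterion follows Li (1987) and Baraud, Giraud and Huet (2014). The maximal function goes back to Calderón and Zygmund (1961); see also DeVore and Sharpley (1984). Sparse spikes are the standard source of logarithmic lower bounds, as in Donoho and Johnstone (1994).

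Section 2 describes the method and Section 3 states its properties. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. The proposed method

### 2.1. Background

For $n\ge3$ we observe
$$y_i=f(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad \epsilon_i\sim\text{iid }N(0,\sigma^2),\qquad i=1,\dots,n.$$
Write $f_i=f(x_i)$ and $\boldsymbol f=(f_1,\dots,f_n)^T$, and let $\|\cdot\|$ be the Euclidean norm. The kernel $K$ is a symmetric Lipschitz probability density that is positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,1]$. Put $\nu_K=\int K^2$ and $\mu_K=\int u^2K(u)\,du$.

The asymptotically optimal bandwidth and its risk constant are (Fan and Gijbels, 1996, Ch. 3)
$$h_{\rm opt}(x)=\Big\{\frac{\sigma^2\nu_K}{n\mu_K^2f''(x)^2}\Big\}^{1/5},\qquad A(f)=\frac54(\sigma^2\nu_K)^{4/5}\mu_K^{2/5}\int_0^1|f''|^{2/5}.$$

We measure bandwidths in design spacings, so that $H=nh\in[1,n]$. The local linear estimate at $x_i$ is the value at $j=i$ of the line fitted to the points $(j,y_j)$ with weights $K\{(j-i)/H\}$. It has the form $\sum_jw_{ij}(H)y_j$, and equals $y_i$ when $H=1$. Its bias and variance are $b_i(H)$ and $\sigma^2v_i(H)$, where
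$$b_i(H)=\sum_jw_{ij}(H)f_j-f_i,\qquad v_i(H)=\sum_jw_{ij}(H)^2.$$

Our finite sample benchmark is an oracle that knows $f$ and picks a separate bandwidth at every design point:
$$R^*(\boldsymbol f)=\sum_{i=1}^nR_i^*,\qquad R^*_i=\inf_{1\le H\le n}\Big\{\sup_{1\le H'\le H}b_i(H')^2+\sigma^2v_i(H)\Big\}.$$
The inner supremum, as in Lepski, Mammen and Spokoiny (1997), stops the oracle from using accidental zeros of the bias at large bandwidths (Sain and Scott, 2002). Theorem 3.2(a) shows that $R^*$ reproduces $A(f)$.

### 2.2. Second derivative segmentation

Split $\{1,\dots,n\}$ into consecutive parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and repeat on each part until singletons remain. The sets obtained are the *dyadic intervals*. A *segmentation* $P$ is a partition of $\{1,\dots,n\}$ into dyadic intervals, and $|P|$ is its number of segments.

Let $\Pi_P$ be the orthogonal projection onto the vectors that are quadratic on each segment. For a constant $\kappa\ge20$, let $\hat P$ minimize
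$$\|\boldsymbol y-\Pi_P\boldsymbol y\|^2+\kappa\hat\sigma^2|P|,\qquad \hat\sigma^2=\frac{1}{6(n-2)}\sum_{i=1}^{n-2}(y_{i+2}-2y_{i+1}+y_i)^2.\tag{1}$$

Fitting a quadratic on a segment is equivalent to fitting a constant to its second differences by generalized least squares. Thus (1) is a blockwise version of the fit of Aue, Lee and Wang (2012). The penalty is proportional to a description length, since $P$ can be encoded with $2|P|-1$ bits. In particular,
$$\sum_P4^{-|P|}\le1.\tag{2}$$

### 2.3. Bandwidth selection within segments

Let $I=\{s+1,\dots,s+m\}$ be a segment, and put $D_i=\min(i-s,\,s+m+1-i)$ for $i\in I$. The candidate bandwidths on $I$ are
$$H_i=\min(H_I,\,D_i+u),\qquad H_I=\max(1,m/k),\qquad u=\lfloor2^{-r}H_I\rfloor,\tag{3}$$
for integers $4\le k\le\max(4,m)$ and $0\le r\le1+\log_2H_I$.

The bandwidth equals $H_I$ except possibly near the ends of $I$. There it tapers, so that windows use at most $u$ observations beyond either end. The choice $r=0$ gives a constant bandwidth, and the largest $r$ gives $u=0$.

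On each segment of $\hat P$, choose $(k,r)$ to minimize Mallows' criterion
$$\sum_{i\in I}\Big[\Big\{y_i-\sum_jw_{ij}(H_i)y_j\Big\}^2+2\hat\sigma^2w_{ii}(H_i)\Big].\tag{4}$$
The fitted curvatures are not used in this step.

### 2.4. Summary

1. Compute $\hat P$ from (1). Bottom-up pruning finds the exact minimizer in $O(n\log n)$ operations.
2. Minimize (4) on each segment, obtaining $\hat{\boldsymbol H}=(\hat H_1,\dots,\hat H_n)$. Direct evaluation takes $O(n^2\log^2n)$ operations.
3. Set $\hat h(x)=\hat H_{\lceil nx\rceil}/n$ and $\hat f_i=\sum_jw_{ij}(\hat H_i)y_j$.

The result is an ordinary local linear estimate with bandwidth function $\hat h$. We write $\mathrm{ASE}=n^{-1}\|\hat{\boldsymbol f}-\boldsymbol f\|^2$.

## 3. Theoretical properties

For a dyadic interval $J$, let $J^*$ consist of the indices in $\{1,\dots,n\}$ within distance $|J|$ of $J$. Write $J\preceq P$ if $J$ is contained in a segment of $P$. Define
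$$\Delta(J)=\frac1{|J|}\Big\{\min_{q\text{ quadratic}}\sum_{i\in J^*}|f_i-q(i)|\Big\}^2,\qquad Q(\boldsymbol f)=\min_P\Big\{\sigma^2|P|+\sum_{J\preceq P}\Delta(J)\Big\}.$$
The quantity $Q$ is unchanged when a quadratic is added to $f$, so it responds only to changes of curvature.

**Theorem 3.1.** *Fix $\kappa\ge20$. There are $\delta_0>0$ and $C$, depending only on $K$ and $\kappa$, such that for every $f$, every $n\ge3$ and every $0<\delta\le\delta_0$,*
$$E\big\{\|\hat{\boldsymbol f}-\boldsymbol f\|^2\,1_{\Omega_\delta}\big\}\le(1+C\delta)R^*(\boldsymbol f)+C\,\frac{\log(1/\delta)}{\delta}\,Q(\boldsymbol f),$$
*where $\Omega_\delta=\{|\hat\sigma^2/\sigma^2-1|\le\delta\}$. The same holds with any other variance estimate in (1) and (4). In particular, the indicator disappears if the true $\sigma^2$ is used.*

The oracle is therefore matched when $Q=o(R^*)$ and the variance is well estimated. To see when this happens, let $\mathcal F$ be the class of functions of bounded variation on $[0,1]$ that are twice differentiable almost everywhere in the following weak sense. For almost every $x$ there are numbers $f'(x)$ and $f''(x)$ such that
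$$\omega(x,h):=h^{-3}\int_{|u|\le h}\big|f(x+u)-f(x)-f'(x)u-\tfrac12f''(x)u^2\big|\,du\to0\qquad(h\to0).$$
Here and below such integrals are restricted to $x+u\in[0,1]$. The *second order maximal function* of $f\in\mathcal F$ is
$$M(x)=\sup_{h>0}\,h^{-3}\int_{|u|\le h}|f(x+u)-f(x)-f'(x)u|\,du.$$
Letting $h\to0$ shows that $|f''|\le3M$, and hence $\omega(x,h)\le2M(x)$, almost everywhere. Unlike $f''$, the function $M$ registers jumps and kinks. Our condition is
$$\int_0^1M(x)^{2/5}\,\big[\log\{e+M(x)\}\big]^{4/5}\,dx<\infty.\tag{5}$$
From now on $\sigma>0$ is fixed and $\hat\sigma^2$ is as in (1).

**Theorem 3.2.** *Fix $\kappa\ge20$ and let $f\in\mathcal F$.*

*(a) If $\int M^{2/5}<\infty$, then $n^{-1/5}R^*(\boldsymbol f)\to A(f)$.*

*(b) If (5) holds, then*
$$E\,\big|n^{4/5}\mathrm{ASE}-A(f)\big|\to0.$$
*Moreover, for each $\eta>0$, the Lebesgue measure of $\{x:f''(x)\neq0,\ |\hat h(x)/h_{\rm opt}(x)-1|>\eta\}$ tends to zero in probability.*

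*(c) If the total variation of $f$ and the integral in (5) are at most $V$, then $E(\mathrm{ASE})\le Cn^{-4/5}$, where $C$ depends only on $K,\kappa,\sigma$ and $V$.*

The conditions in (a) and (b) differ by a logarithmic factor, and the next theorem shows that this difference cannot be reduced. For nondecreasing $\psi:[0,\infty)\to[1,\infty)$, let
$$\mathcal F_\psi=\Big\{f\in\mathcal F:\int_0^1M^{2/5}\psi(M)<\infty\Big\}.$$
By (a), the oracle attains $A(f)$ at every member of every such class.

**Theorem 3.3.** *Fix $\kappa\ge20$. The following statements are equivalent.*

*(i) $\liminf_{t\to\infty}\psi(t)/(\log t)^{4/5}>0$.*

*(ii) The proposed method satisfies $n^{4/5}E(\mathrm{ASE})\to A(f)$ for every $f\in\mathcal F_\psi$.*

*(iii) Some sequence of estimators, of any form and possibly depending on $\sigma$ and $\psi$, has expected average squared error $O(n^{-4/5})$ at each $f\in\mathcal F_\psi$.*

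*If (i) fails, then (iii) fails already among the members of $\mathcal F_\psi$ that lie in $C^1[0,1]\cap C^\infty(0,1]$.*

The constant in (iii) may depend on $f$. The theorem thus produces, for each sequence of estimators, one fixed curve at which it fails.

The last result explains the bounded penalty in (1). Let $\mathcal W_p$ be the set of $f$ with $f'$ absolutely continuous, $f(0)=f'(0)=0$ and $\int|f''|^p\le1$.

**Proposition 3.4.** *Let $1\le p<2$. For fixed $\kappa\ge20$, the sequence $n^{4/5}\sup_{f\in\mathcal W_p}E(\mathrm{ASE})$ is bounded. If $\kappa$ in (1) is replaced by any $\kappa_n\to\infty$, such as a multiple of $\log n$, this sequence tends to infinity.*

Theorem 3.1 is proved in Appendix A, Theorem 3.2 in Appendix B, and the remaining results in Appendix C.

## 4. Examples

Condition (5) holds whenever $\int M^p<\infty$ for some $p>2/5$, and it is preserved by finite sums. For bounded $f$, the part of the supremum defining $M(x)$ that comes from $h\ge d$ is at most
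$$4d^{-2}\sup|f|+d^{-1}|f'(x)|.\tag{6}$$

**Derivatives of bounded variation.** Let $f$ be absolutely continuous, and let $f'$ have finite variation measure $\nu$. Then $f\in\mathcal F$ and $M(x)\le\sup_h\nu([x-h,x+h])/h$. By the weak type maximal inequality, the set $\{M>t\}$ has measure at most $C\nu([0,1])/t$. So the integral in (5) is bounded in terms of $\nu([0,1])$.

**Jumps and cusps.** For $1\{x>x_0\}$, and for $|x-x_0|^a$ with $a>0$, use (6) with $d=|x-x_0|/2$ and Taylor's formula for smaller $h$. This gives $M(x)\le C|x-x_0|^{-2}$, so $\int M^p<\infty$ for $p<1/2$.

**Bounded convex functions.** Consider the points whose distance to $\{0,1\}$ lies in $[d,2d]$. Within $d/2$ of these points, $f'$ has size and variation $O(1/d)$. The weak type inequality and (6) bound the integral of $M^p$ over these points by $Cd^{1-2p}$ for $p<1$. The sum over dyadic $d$ converges for $p<1/2$.

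**Chirps.** For $f(x)=x^a\sin(1/x)$, (6) and Taylor's formula give $M(x)\le C(x^{-2}+x^{a-4})$. Theorem 3.2 therefore applies for $a>3/2$. This is exactly the range in which $A(f)$ is finite.

## 5. Concluding remarks

Segmenting the second derivative and then minimizing a risk estimate on each segment recovers the optimal local bandwidth under condition (5). On the scale of classes $\mathcal F_\psi$, no other procedure has a larger domain of success.

Three limitations should be noted. First, the results concern the procedure of Section 2. The algorithm of Aue, Lee and Wang (2012) uses a different criterion, a greedy search and an interpolation step, and is not analyzed here. Second, unequal spacing and heteroscedastic errors are not covered. Third, $A(f)$ is the benchmark for bandwidth selection and is not a lower bound for arbitrary estimators at a fixed curve. Higher order methods can be superefficient there (Brown, Low and Zhao, 1997). Our proof uses this effect, through the fact that $Q$ is of smaller order than $n^{1/5}$.

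## Appendix A: Proof of Theorem 3.1

In Sections A.1 to A.3, the constants $c,C>0$ depend only on $K$. For a bandwidth vector $\boldsymbol H$, let $\boldsymbol W=(w_{ij}(H_i))$ and
$$L(\boldsymbol H)=\|\boldsymbol W\boldsymbol y-\boldsymbol f\|^2,\qquad R(\boldsymbol H)=\sum_i\{b_i(H_i)^2+\sigma^2v_i(H_i)\}.$$
Let $\mathcal H(P)$ be the set of vectors of the form (3) on each segment of $P$, and put $\alpha_P=\|\boldsymbol f-\Pi_P\boldsymbol f\|$. Note that each child of a dyadic interval $J$ has size between $|J|/3$ and $2|J|/3$.

### A.1. The local linear weights

If $J$ consists of at least three consecutive integers and $q$ is quadratic, then
$$|q(j)|\le\frac C{|J|}\sum_{l\in J}|q(l)|\quad\text{for all $j$ within distance $2|J|$ of $J$}.\tag{7}$$
To see this, put $d=\lfloor|J|/3\rfloor$, interpolate $q$ at $l,l+d,l+2d$, and average over the first $d$ points $l$ of $J$.

With sums over $l\in\mathbb Z$, define
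$$v(H)=\frac{\sum K(l/H)^2}{\{\sum K(l/H)\}^2},\qquad\mu(H)=\frac{\sum l^2K(l/H)}{\sum K(l/H)}.$$
Then $v(1)=1$, $\mu(1)=0$, $\mu(H)\le H^2$, and $\mu(H)\ge cH^2$ for $H\ge2$. As $H\to\infty$, we have $Hv(H)\to\nu_K$ and $\mu(H)/H^2\to\mu_K$. Both sums in $v$ are of exact order $H$ and are Lipschitz in $H$. Hence $v(H)\le C/H$, and $\log v$ is Lipschitz in $\log H$.

**Lemma A.1.** *(a) The weights reproduce linear sequences, vanish for $|j-i|\ge H$, and satisfy $|w_{ij}(H)|\le C/H$. Also $1/(3H)\le v_i(H)\le C/H$.*

*(b) If $H\le\min(i,n+1-i)$, then $v_i(H)=v(H)$ and $\sum_jw_{ij}(H)(j-i)^2=\mu(H)$. In all cases the last sum is at most $C\mu(H)$ in absolute value.*

*(c) For $\boldsymbol g\in\mathbb R^n$, put $g_i^*=\sup_H|\sum_jw_{ij}(H)g_j-g_i|$. Then $\|\boldsymbol g^*\|\le C\|\boldsymbol g\|$. In particular, every $\boldsymbol W$ has operator norm at most $C$.*

*Proof.* Write $K_l=K\{(l-i)/H\}$, and let $p$ be the line fitted to the $j$th unit vector. Then $w_{ij}=p(i)$ and $\sum_lK_lp(l)^2=K_jp(j)\le K_j$. This gives $|w_{ij}|\le1$, which suffices for $H<6$.

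For $H\ge6$, apply (7) to the indices within $H/2$ of $i$, where $K_l\ge K(1/2)$. With maxima over the window, we get $\max p^2\le CH^{-1}\sum_lK_lp(l)^2\le CH^{-1}\max|p|$, so $|w_{ij}|\le C/H$. The lower bound on $v_i$ holds because at most $3H$ nonzero weights sum to one. This proves (a).

The identities in (b) follow from symmetry. If the window is cut by the boundary and $H\le2$, the fit interpolates two points and the sum is zero. If $H>2$, the bound follows from (a).

Part (c) follows from (a) and the Hardy–Littlewood maximal inequality on $\ell^2(\mathbb Z)$. □

### A.2. Two stochastic bounds

Below, $\xi$ denotes a nonnegative random variable with $\Pr(\xi>t)\le Ce^{-t}$.

**Lemma A.2.** *For every $\kappa\ge20$, on $\Omega_{1/10}$,*
$$\alpha_{\hat P}^2+\kappa\sigma^2|\hat P|\le C\min_P(\alpha_P^2+\kappa\sigma^2|P|)+C\sigma^2\xi.$$
*The minimum is at most $C\kappa Q(\boldsymbol f)$.*

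*Proof.* We have
$$\|\boldsymbol y-\Pi_P\boldsymbol y\|^2-\|\boldsymbol\epsilon\|^2=\alpha_P^2+2\langle\boldsymbol\epsilon,\boldsymbol f-\Pi_P\boldsymbol f\rangle-\|\Pi_P\boldsymbol\epsilon\|^2.$$
Use the Gaussian tail bound, the bound $\Pr(\chi_d^2>2d+3z)\le e^{-z}$ (Laurent and Massart, 2000), and (2). They provide $\xi$ such that, for all $P$ and with $z=|P|\log4+\xi$,
$$2|\langle\boldsymbol\epsilon,\boldsymbol f-\Pi_P\boldsymbol f\rangle|\le2\sigma\alpha_P\sqrt{2z}\le\tfrac12\alpha_P^2+4\sigma^2z,\qquad\|\Pi_P\boldsymbol\epsilon\|^2\le\sigma^2(6|P|+3z).$$
Since $6+7\log4<16\le0.8\kappa$, the criterion (1) minus $\|\boldsymbol\epsilon\|^2$ lies between
$$\tfrac12\alpha_P^2+0.1\kappa\sigma^2|P|-7\sigma^2\xi\quad\text{and}\quad\tfrac32\alpha_P^2+2\kappa\sigma^2|P|+4\sigma^2\xi.$$
Comparing $\hat P$ with $P$ proves the first claim.

Let $\Pi_J$ project onto quadratics on $J$. Refining $P$ down to singletons gives
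$$\alpha_P^2=\sum_{J\preceq P,\ |J|\ge2}\big(\|\Pi_{J'}\boldsymbol f\|^2+\|\Pi_{J''}\boldsymbol f\|^2-\|\Pi_J\boldsymbol f\|^2\big),$$
where $J',J''$ are the children of $J$. Each term is unchanged when a quadratic is subtracted from $\boldsymbol f$.

By (7), or trivially if $|J'|\le2$, the entries of $\Pi_{J'}\boldsymbol g$ are bounded by $C|J'|^{-1/2}\|\Pi_{J'}\boldsymbol g\|$. Since $\|\Pi_{J'}\boldsymbol g\|^2=\langle\boldsymbol g,\Pi_{J'}\boldsymbol g\rangle$, it follows that $\|\Pi_{J'}\boldsymbol g\|\le C|J'|^{-1/2}\sum_{J'}|g_i|$. So each term is at most $C\Delta(J)$, which proves the second claim. □

Let $U(\boldsymbol H)$ be the sum of (4) over all segments, minus $\|\boldsymbol\epsilon\|^2$.

**Lemma A.3.** *Let $0<\delta\le1/10$. On $\Omega_\delta$, simultaneously for all $P$ and all $\boldsymbol H\in\mathcal H(P)$,*
$$|L(\boldsymbol H)-R(\boldsymbol H)|+|U(\boldsymbol H)-R(\boldsymbol H)|\le C\delta R(\boldsymbol H)+C\delta^{-1}\sigma^2\{|P|\log(1/\delta)+\xi\}.$$

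*Proof.* Put $\boldsymbol b=\boldsymbol W\boldsymbol f-\boldsymbol f$, so that $R=\|\boldsymbol b\|^2+\sigma^2\|\boldsymbol W\|_F^2$. Then
$$L-R=2\langle\boldsymbol W^T\boldsymbol b,\boldsymbol\epsilon\rangle+\|\boldsymbol W\boldsymbol\epsilon\|^2-\sigma^2\|\boldsymbol W\|_F^2,$$
$$U-L=-2\langle\boldsymbol b,\boldsymbol\epsilon\rangle-2(\boldsymbol\epsilon^T\boldsymbol W\boldsymbol\epsilon-\sigma^2\operatorname{tr}\boldsymbol W)+2(\hat\sigma^2-\sigma^2)\operatorname{tr}\boldsymbol W.$$
By Lemma A.1(a), the last term is at most $C\delta R$ in absolute value.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, with probability at least $1-2e^{-z}$,
$$|\boldsymbol\epsilon^T\boldsymbol B\boldsymbol\epsilon-\sigma^2\operatorname{tr}\boldsymbol B|\le C\sigma^2(\|\boldsymbol B\|_F\sqrt z+\|\boldsymbol B\|_{\rm op}z).$$
Combine it with the Gaussian tail bound and Lemma A.1(c). Outside an event of probability $Ce^{-z}$, the other terms are bounded by
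$$C(\sigma\sqrt{Rz}+\sigma^2z)\le C(\delta R+\delta^{-1}\sigma^2z).\tag{8}$$

For a segment with parameters $(k,r)$, put $d_I=\sum_{i\in I}1/H_i$. Then $d_I\ge\min(m,k)\ge k/4\ge1$. Since $u+1\le3\cdot2^{-r}H_I$, we also have
$$d_I\ge\sum_{l=1}^m\frac1{l+u}\ge\log\frac{H_I}{u+1}\ge\log(2^r/3).$$
Therefore $k+r\le8d_I$, and $\sigma^2\sum_I(k_I+r_I)\le24R$ by Lemma A.1(a).

Give each candidate the weight $z_0=\delta^2\sum_I(k_I+r_I)+|P|\log(4\delta^{-4})$. As $\sum_{k\ge4,r\ge0}e^{-\delta^2(k+r)}\le\delta^{-4}$, inequality (2) shows that $\sum e^{-z_0}\le1$. By a union bound, (8) applies to all candidates with $z=z_0+\xi$. Finally, $\sigma^2z_0\le24\delta^2R+C\sigma^2|P|\log(1/\delta)$. □

### A.3. Comparison with the pointwise oracle

The next lemma is deterministic. It shows that two parameters per segment can replace one bandwidth per observation.

**Lemma A.4.** *For every $P$ there is $\boldsymbol H\in\mathcal H(P)$ such that, for $0<\delta\le1$,*
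$$R(\boldsymbol H)\le(1+3\delta)R^*(\boldsymbol f)+C\{\delta^{-1}\alpha_P^2+\sigma^2|P|+Q(\boldsymbol f)\}.$$

*Proof.* Let $\boldsymbol g=\boldsymbol f-\Pi_P\boldsymbol f$, and let $P^\circ$ attain the minimum defining $Q$. Fix $I\in P$ of size $m$. Let $q$ be a quadratic that agrees with $\Pi_P\boldsymbol f$ on $I$, and let $\gamma$ be its leading coefficient. For $i\in I$ and $H\le D_i$ the window lies in $I$, so
$$|b_i(H)-\gamma\mu(H)|\le g_i^*,\qquad v_i(H)=v(H).\tag{9}$$

*Step 1: choice of $k$.* Put
$$\bar\mu(H)=\sup_{1\le H'\le H}\mu(H'),\qquad\rho(H)=\gamma^2\bar\mu(H)^2+\sigma^2v(H).$$
Let $H^*$ minimize $\rho$ on $[1,m']$, where $m'=\max(1,m/4)$, and write $\rho^*=\rho(H^*)$. We claim that
$$H^*\rho^*\le C\sigma^2,\qquad m\rho^*\le\sum_{i\in I}\big(\sqrt{R_i^*}+g_i^*\big)^2+C\sigma^2.\tag{10}$$

Let $G=\max\{1,(\sigma/|\gamma|)^{2/5}\}\in[1,\infty]$. For $1\le H\le G$ we have $\rho(H)\le C\sigma^2/H$. If $G<\infty$, then $\gamma^2G^5\ge\sigma^2$, so a sufficiently large constant $C_1\ge2$ satisfies
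$$\gamma^2\bar\mu(C_1G)^2\ge\rho(G).\tag{11}$$
If $m'<C_1G$, then $\rho^*\le C\sigma^2/\min(G,m')\le C\sigma^2/m$, and (10) follows.

Otherwise $\rho^*\le\rho(G)\le C\sigma^2/G$, and $H^*\le C_1G$ by (11). This gives the first part of (10). Now take $i$ with $D_i\ge C_1G$, and consider the expression minimized in $R_i^*$.

- For $H\le C_1G$, its square root is at least $\sqrt{\rho(H)}-g_i^*\ge\sqrt{\rho^*}-g_i^*$, by (9).
- For $H>C_1G$, its square root is at least $|\gamma|\bar\mu(C_1G)-g_i^*\ge\sqrt{\rho^*}-g_i^*$, by (9), (11) and the supremum over smaller bandwidths.

Hence $\rho^*\le(\sqrt{R_i^*}+g_i^*)^2$. At most $2C_1G$ points of $I$ remain, and they contribute at most $C\sigma^2$ to $m\rho^*$. This proves (10).

If $m<4$, then $H_I=H^*=1$. Otherwise take $k=\lceil m/H^*\rceil$, so that $1\le H^*/H_I\le1+H^*/m$. The Lipschitz property of $\log v$ gives $\rho(H_I)\le(1+CH^*/m)\rho^*$. Thus (10) also holds with $H_I$ and $\rho(H_I)$ in place of $H^*$ and $\rho^*$.

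At points with $D_i\ge H_I$ we have $H_i=H_I$, and by (9) the risk is at most $\{\sqrt{\rho(H_I)}+g_i^*\}^2$. Applying $(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2$ twice, we find that these points contribute at most
$$(1+3\delta)\sum_{i\in I}R_i^*+C\delta^{-1}\sum_{i\in I}g_i^{*2}+C\sigma^2.\tag{12}$$

*Step 2: choice of $r$.* Let $m^\circ$ be the smaller size of the segments of $P^\circ$ that contain the two endpoints of $I$. Let $p_I$ be the number of segments of $P^\circ$ contained in $I$. If $m^\circ<m$, the smaller segment lies some number $d$ of levels below $I$. Then $m/m^\circ\le3^d$ and $p_I>d$. So in all cases $\log_+(m/m^\circ)\le2p_I$.

Take the largest admissible $u\le m^\circ$, and replace it by $0$ if it is less than $3$. Then $u+1\ge\min(H_I,m^\circ)/6$.

There are at most $2H_I$ *edge points*, meaning those with $D_i<H_I$. They satisfy $H_i\ge(D_i+u)/2$, so their total variance is at most
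$$C\sigma^2\sum_{1\le l<H_I}\frac1{l+u}\le C\sigma^2(1+p_I).\tag{13}$$

*Step 3: bias at the edge points.* Decompose $\boldsymbol f=q+\boldsymbol g1_I+(\boldsymbol f-q)1_{I^c}$. By Lemma A.1(b), the first part has total squared bias at most $CH_I\rho(H_I)\le C\sigma^2$ over the edge points. By Lemma A.1(c), the second has at most $C\|\boldsymbol g1_I\|^2$.

The third part contributes nothing if $u=0$. Otherwise let $S$ be the sum of $|f_j-q(j)|$ over the available indices outside $I$ and within distance $u$ of it. The bias at $i$ is at most $CS/(D_i+u)$, so the total squared bias is at most $CS^2/u$.

Let $J$ be the smallest dyadic interval that contains the left endpoint of $I$ and has $|J|\ge u$. Then $J\subset I$, $J\preceq P^\circ$ and $3\le u\le|J|\le3u$. The outside indices on the left belong to $J^*$. Let $q_J$ attain the minimum in $\Delta(J)$, and apply (7) to $q_J-q$. The left part of $S$ is then at most
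$$\sum_{J^*}|f_j-q_J(j)|+C\sum_J|q_J(j)-q(j)|\le C\sqrt u\,\big\{\Delta(J)^{1/2}+\|\boldsymbol g1_I\|\big\}.$$
The same argument at the right endpoint gives an interval $\tilde J$. The total squared bias at the edge points is therefore at most
$$C\{\sigma^2+\|\boldsymbol g1_I\|^2+\Delta(J)+\Delta(\tilde J)\}.\tag{14}$$

Now sum (12), (13) and (14) over $I$. We have $\|\boldsymbol g^*\|\le C\alpha_P$ and $\sum_Ip_I\le|P^\circ|$, and each dyadic interval occurs in (14) at most twice. The lemma follows. □

### A.4. Establishing Theorem 3.1

Choose $\delta_0\le1/10$ so that the factor $C\delta$ in Lemma A.3 is at most $1/2$. Let $\boldsymbol H$ be given by Lemma A.4 for $P=\hat P$. By construction, $U(\hat{\boldsymbol H})\le U(\boldsymbol H)$. Lemma A.3 holds for all candidates at once, so it applies to both vectors. Together with Lemmas A.4 and A.2, it gives on $\Omega_\delta$
$$\max\{L(\hat{\boldsymbol H}),R(\hat{\boldsymbol H})\}\le(1+C\delta)R^*(\boldsymbol f)+C\frac{\log(1/\delta)}\delta\{Q(\boldsymbol f)+\sigma^2\xi\},\tag{15}$$
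where $C$ now also depends on $\kappa$. Take expectations and use $Q\ge\sigma^2$. The variance estimate entered only through $\Omega_\delta$. □

## Appendix B: Proof of Theorem 3.2

Constants may now depend on $\sigma$ and $\kappa$.

### B.1. The oracle risk and the remainder

Let $\bar f_i$ be the average of $f$ over the cell $((i-1)/n,i/n]$. If $f$ has total variation at most $V$, then $\|\boldsymbol f-\bar{\boldsymbol f}\|\le V$. Consequently
$$|R^*(\boldsymbol f)^{1/2}-R^*(\bar{\boldsymbol f})^{1/2}|\le CV,\qquad Q(\boldsymbol f)\le2Q(\bar{\boldsymbol f})+CV^2\log n.\tag{16}$$
The first bound follows from Lemma A.1(c). The second follows from the Cauchy–Schwarz inequality, because the sets $J^*$ have bounded overlap on each of the $O(\log n)$ levels.

In the next two lemmas, $b_i$, $R_i^*$ and $\Delta$ refer to $\bar{\boldsymbol f}$. Note that the cell averages of a polynomial form a polynomial sequence of the same degree.

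**Lemma B.1.** *If $\int M^{2/5}<\infty$, then $R^*(\bar{\boldsymbol f})\le Cn^{1/5}\int(1+M)^{2/5}$ and $n^{-1/5}R^*(\bar{\boldsymbol f})\to A(f)$.*

*Proof.* Let $x\in(0,1)$ be a point of twice differentiability, and put $i=\lceil nx\rceil$. Subtracting the tangent line at $x$ and using Lemma A.1(a) gives $|b_i(H)|\le C(H/n)^2M(x)$. Also $b_i(1)=0$. The choice $H=\max[1,n^{4/5}\{1+M(x)\}^{-2/5}]$ yields
$$n^{4/5}R_i^*\le C\{1+M(x)\}^{2/5}.\tag{17}$$

Now subtract the quadratic Taylor polynomial instead. For every fixed $T$, uniformly in $n^{-4/5}\le t\le T$,
$$n^{2/5}b_i(tn^{4/5})=\tfrac12\mu_Kf''(x)t^2+o(1).\tag{18}$$
Thus $n^{4/5}$ times the risk at $H=tn^{4/5}$, with or without the supremum in the bias, converges uniformly on compact subsets of $(0,\infty)$ to
$$F_x(t)=\tfrac14\mu_K^2f''(x)^2t^4+\sigma^2\nu_K/t.$$

Hence $\limsup n^{4/5}R_i^*\le\inf F_x$, which is zero if $f''(x)=0$. If $f''(x)\ne0$, the matching lower bound holds as well. Indeed, small $t$ are excluded by $v_i(H)\ge1/(3H)$, and large $t$ by (18) and the supremum in $R_i^*$.

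Finally, $n^{-1/5}R^*=\int n^{4/5}R^*_{\lceil nx\rceil}\,dx$ and $\int\inf F_x\,dx=A(f)$. Both claims follow from (17) and dominated convergence. □

Put $\Phi(t)=(e+t)^{2/5}\{\log(e+t)\}^{4/5}$. Then $\int\Phi(M)$ is at most a constant times one plus the integral in (5).

**Lemma B.2.** *Under (5), $Q(\bar{\boldsymbol f})\le Cn^{1/5}\int\Phi(M)$ and $Q(\bar{\boldsymbol f})=o(n^{1/5})$.*

*Proof.* Write $t_J=|J|n^{-4/5}$. Let $[J]$ be the union of the cells indexed by $J$, which has length $t_Jn^{-1/5}$. Using the quadratic Taylor polynomial at $x$ gives
$$\Delta(J)\le64\,t_J^5\,\omega(x,2|J|/n)^2\quad\text{for almost every }x\in[J].\tag{19}$$

Fix $T\ge1$ and put $\ell(t)=\log(eT/t)$. Call $J$ *marked* if $t_J\le T$ and $\Delta(J)>\ell(t_J)$. Singletons have $\Delta(J)=0$ and are never marked. Form a segmentation by splitting every interval with $t_J>T$, every marked interval, and all their ancestors.

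There are at most $Cn^{1/5}/T$ intervals with $t_J>T$. A marked interval $J$ accounts for at most $C\ell(t_J)$ further splits, since sizes grow geometrically along its ancestors. Every interval that is not split is unmarked and has $t_J\le T$. Therefore
$$Q(\bar{\boldsymbol f})\le C\Big[1+\frac{n^{1/5}}T+\sum_{t_J\le T}\min\{\Delta(J),\ell(t_J)\}\Big]\le C\Big[1+\frac{n^{1/5}}T+n^{1/5}\int_0^1S_n\Big],$$
where, by (19), we may take
$$S_n(x)=\sum_{J:\ x\in[J],\ t_J\le T}\min\Big\{t_J^4\,\omega(x,2|J|/n)^2,\ \frac{\ell(t_J)}{t_J}\Big\}.$$

Successive values of $t_J$ in this sum have ratio at least $3/2$. Hence
$$S_n(x)\le CT^4\sup_{h\le2Tn^{-1/5}}\omega(x,h)^2\to0\quad\text{almost everywhere.}$$
Splitting the sum at any $t_0\le1$ and using $\omega\le2M$ also gives
$$S_n(x)\le C\{t_0^4M(x)^2+\ell(t_0)/t_0\}.$$
Take $t_0^5=\log(e+M)/(e+M)^2$. Then $\ell(t_0)\le C_T\log(e+M)$, and so $S_n\le C_T\Phi(M)$.

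The choice $T=1$ proves the first claim. For general $T$, dominated convergence gives $\limsup n^{-1/5}Q(\bar{\boldsymbol f})\le C/T$. Let $T\to\infty$. □

### B.2. Establishing Theorem 3.2

Part (a) follows from (16) and Lemma B.1.

The vector of second differences of $\boldsymbol f$ has norm at most $2V$. The Hanson–Wright inequality therefore gives $\Pr(\Omega_\delta^c)\le Ce^{-cn}$, with constants depending on $\delta$, $\sigma$ and $V$. Since constants are reproduced, Lemma A.1 shows that $L(\hat{\boldsymbol H})$ and $R(\hat{\boldsymbol H})$ are at most $C\{n(1+V^2)+\|\boldsymbol\epsilon\|^2\}$. The same bound holds trivially for $\alpha_{\hat P}^2$ and $|\hat P|$. So $\Omega_\delta^c$ contributes an exponentially small amount to their expectations. Part (c) now follows from Theorem 3.1, (16) and the two lemmas.

For (b), apply Lemma A.2, Lemma A.3 and (15), letting first $n\to\infty$ and then $\delta\to0$. This yields
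$$E(\alpha_{\hat P}^2+|\hat P|)=o(n^{1/5}),\quad ER(\hat{\boldsymbol H})\le\{A(f)+o(1)\}n^{1/5},\quad E|L(\hat{\boldsymbol H})-R(\hat{\boldsymbol H})|=o(n^{1/5}).\tag{20}$$
It remains to prove the matching lower bound and to identify the bandwidth.

Let $X$ be uniform on $[0,1]$ and independent of the data. Put $i=\lceil nX\rceil$ and $\hat t=\hat H_in^{-4/5}$, and let $I\in\hat P$ contain $i$. Let $\boldsymbol g=\boldsymbol f-\Pi_{\hat P}\boldsymbol f$, and let $\gamma_I$ be the leading coefficient used in (9). Probabilities below refer to $X$ and the data jointly.

By Lemma A.1(c) and (20), both $g_i^*$ and $(\boldsymbol f-\bar{\boldsymbol f})_i^*$ are $o_p(n^{-2/5})$. Thus (18) holds for $\boldsymbol f$ with an $o_p(1)$ remainder. Also $\Pr(D_i<n^{4/5})\le2n^{-1/5}E|\hat P|\to0$. Comparing (9) with (18) at $H=n^{4/5}$ shows that
$$2n^2\gamma_I\to f''(X)\quad\text{in probability.}\tag{21}$$

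In any segment $I'$ with $H_{I'}\ge2$, at least half of the points $j$ satisfy $D_j\ge H_{I'}$, because $k\ge4$. Applying (9) at these points gives
$$\sum_{I'\in\hat P:\ H_{I'}\ge2}|I'|\,\gamma_{I'}^2H_{I'}^4\le C\{R(\hat{\boldsymbol H})+\alpha_{\hat P}^2\}.$$
By (20), it follows that $(n^2\gamma_I)^2(H_In^{-4/5})^4\,1\{H_I\ge2\}$ has bounded expectation. Together with (21), this shows that $\hat t$ is bounded in probability on $\{f''(X)\ne0\}$.

Put $Y_n=n^{4/5}\{b_i(\hat H_i)^2+\sigma^2v_i(\hat H_i)\}$ and $Y=\inf F_X$. By (20), $\limsup EY_n\le A(f)=EY$. Since $Y_n\ge\sigma^2/(3\hat t)$, the variable $1/\hat t$ is also bounded in probability. Therefore
$$Y_n=F_X(\hat t)+o_p(1)\quad\text{on }\{f''(X)\ne0\}.\tag{22}$$

Off this event, $Y=0$. Hence $(Y-Y_n)_+\to0$ in probability, and also in mean because it is dominated by $Y$. Combined with $\limsup EY_n\le EY$, this gives $E|Y_n-Y|\to0$.

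Averaging over $X$ shows that $n^{-1/5}R(\hat{\boldsymbol H})\to A(f)$ in mean. By (20), the same is true of $n^{-1/5}L(\hat{\boldsymbol H})=n^{4/5}\mathrm{ASE}$.

Finally, on $\{f''(X)\ne0\}$ we have $F_X(\hat t)/Y=(z^4+4/z)/5$, where $z=\hat h(X)/h_{\rm opt}(X)$. By (22) this ratio tends to one in probability, which forces $z\to1$ in probability. □

## Appendix C: Lower bounds

Fix $\varphi\in C^\infty$ with compact support in $(0,1)$ and $\int\varphi^2=1$. Divide an interval into $B$ equal *blocks*, and each block into $N$ *slots* of width $\tau$. A *bump train* with parameter $\lambda$ has exactly one occupied slot per block. It equals $\lambda\tau^2\varphi\{(x-s)/\tau\}$ on each occupied slot $[s,s+\tau)$ and is zero elsewhere.

### C.1. Proof of Theorem 3.3

If (i) holds, every member of $\mathcal F_\psi$ satisfies (5), so (ii) follows from Theorem 3.2. Clearly (ii) implies (iii). Suppose now that (i) fails.

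*Step 1: the maximal function of a bump train.* Consider a train on an interval of length $a$. Its maximal function is everywhere at most $C_\varphi\lambda$, where $C_\varphi=\sup|\varphi''|$.

Let $x$ be at distance $d>0$ from the occupied slots. A window of radius $h\ge d$ around $x$ meets at most $2+2h/(N\tau)$ blocks. Hence
$$M(x)\le C\lambda\Big(\frac{\tau^3}{d^3}+\frac{\tau^2}{Nd^2}\Big).\tag{23}$$
The first term dominates for $d\le N\tau$. Larger $d$ occur only outside the interval. Since $d^{-6/5}$ is integrable at infinity and $d^{-4/5}$ is integrable at zero,
$$\int_0^1M^{2/5}\le CB\tau\lambda^{2/5}+C(\lambda\tau^2)^{2/5}=C\frac{a\lambda^{2/5}}N+C(\lambda\tau^2)^{2/5}.\tag{24}$$

*Step 2: the family of curves.* For each $k\ge1$, choose a large $t_k$ such that
$$\psi(t_k)\le4^{-k}(\log t_k)^{4/5},\qquad\lambda_k:=(t_k-1)/C_\varphi\ge\max(2^{10},t_k^{1/2}).$$
Set $N_k=\lceil\lambda_k^{2/5}\psi(t_k)\rceil\ge16$.

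Let $f^{(k)}$ be a bump train on $[2^{-k},\frac542^{-k}]$ with parameters $\lambda_k,N_k,B_k$, so that $\tau_k=2^{-k-2}/(B_kN_k)$. Let $M_k$ be its maximal function, and put
$$O_k=\big(\tfrac342^{-k},\tfrac322^{-k}\big],\qquad n_k=\Big\lfloor\frac{\sigma^2\log N_k}{4\lambda_k^2\tau_k^5}\Big\rfloor.$$
The sets $O_k$ are disjoint. As $B_k\to\infty$ with $k$ fixed, $\tau_k\to0$ and $n_k\tau_k\to\infty$. Using (23), (24) and Riemann sums, we can therefore fix $B_k$ so large that $n_k\ge k$ and the following hold for every choice of occupied slots.

1. $\sup|f^{(k)}|+\sup|(f^{(k)})'|\le2^{-k}$.
2. $M_k\le2^{-k}$ outside $O_k$.
3. $\psi(t_k)\int M_k^{2/5}\le C2^{-k}$.
4. Each possible bump, sampled at the points $i/n_k$, has squared norm between $\frac18\sigma^2\log N_k$ and $\frac12\sigma^2\log N_k$.

The sum $f=\sum_kf^{(k)}$ lies in $C^1[0,1]\cap C^\infty(0,1]$, and hence in $\mathcal F$. Its maximal function satisfies $M\le M_k+1\le t_k$ on $O_k$, and $M\le1$ outside $\bigcup O_k$. At points of $O_k$ with $M>2$ we have $M\le2M_k$. Thus
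$$\int M^{2/5}\psi(M)\le2\psi(2)+2\sum_k\psi(t_k)\int M_k^{2/5}<\infty,$$
and every curve in the family belongs to $\mathcal F_\psi$.

*Step 3: the risk.* Take any sequence of estimators, and draw the occupied slots independently and uniformly. At sample size $n_k$, guess the slot in each block of $f^{(k)}$ by choosing the sampled bump nearest to the estimate on that block. Let $Z_k\in[0,1]$ be the fraction of wrong guesses.

Given all other slots, the mutual information between one slot and the data is at most the largest squared norm of a sampled bump divided by $2\sigma^2$. By property 4 this is at most $\frac14\log N_k$. As $N_k\ge16$, Fano's inequality gives $EZ_k\ge1/2$.

The conditional means $E_fZ_k$ are bounded by one. The reverse Fatou lemma therefore provides a single $f$ in the family with $\limsup_kE_fZ_k\ge1/2$.

Distinct sampled bumps have disjoint supports. So each wrong guess forces a squared error of at least $\sigma^2(\log N_k)/16$ on its block. Hence, at $f$, the expected average squared error multiplied by $n_k^{4/5}$ is at least
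$$c\,n_k^{-1/5}B_k(\log N_k)\,E_fZ_k\ \ge\ c\,2^{-k}\frac{\lambda_k^{2/5}(\log N_k)^{4/5}}{N_k}E_fZ_k\ \ge\ c\,2^kE_fZ_k.$$
The last step uses $N_k\le2\lambda_k^{2/5}\psi(t_k)$ and $\log N_k\ge\frac15\log t_k$. The right side is unbounded, so (iii) fails. □

### C.2. Proof of Proposition 3.4

The first claim follows from Theorem 3.2(c) and the first example of Section 4.

For the second, fix a large $N$ and take a bump train on $[0,1]$ with $\lambda=N^{1/p}/C_\varphi$. It belongs to $\mathcal W_p$. Choose $B=B_n$ so that $n\lambda^2\tau^5\to\sigma^2N$. Then
$$BN=1/\tau\sim c\,n^{1/5}N^{(2/p-1)/5},\qquad\|\boldsymbol f\|^2\sim\sigma^2BN,$$
where $c$ does not depend on $N$. As in Section B.2, $\Pr(\Omega_\delta)\to1$ for each $\delta$. Comparison with the one-segment partition in Lemma A.2 gives, with probability tending to one,
$$|\hat P|\le C\{1+(BN+\xi)/\kappa_n\}.$$
Hence $|\hat P|=o_p(B)$.

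Put $m=n\tau$, which tends to infinity. If $H\ge Tm$, Lemma A.1(a) gives
$$\Big|\sum_jw_{ij}(H)f_j\Big|\le C\lambda\tau^2(T^{-1}+N^{-1}).$$
Fix $T$, depending only on $K$ and $\varphi$, so that the right side is at most $\lambda\tau^2/2$ whenever $N\ge2T$.

All but $O(|\hat P|)$ blocks lie, together with both neighbours, in a single segment $I$. On such a block $D_i\ge Tm$ for large $n$, and there are two cases.

- If $H_I<Tm$, the total variance on the block is at least $c\sigma^2N/T$.
- If $H_I\ge Tm$, then $\hat H_i\ge Tm$ throughout the block. The squared bias on its occupied slot is then at least $\{1/4+o(1)\}m\lambda^2\tau^4\ge\sigma^2N/5$.

Thus $R(\hat{\boldsymbol H})\ge c\sigma^2BN$ with probability tending to one. Lemma A.3, with a small fixed $\delta$, gives $L(\hat{\boldsymbol H})\ge R(\hat{\boldsymbol H})/2-o_p(B)$. Consequently
$$\liminf_{n\to\infty}\ n^{4/5}\sup_{f\in\mathcal W_p}E(\mathrm{ASE})\ge cN^{(2/p-1)/5}.$$
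Since $p<2$ and $N$ is arbitrary, the claim follows. □
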